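\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}

\title{A Short Regret Analysis for Learning to Rank\\ under Multinomial Logit Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In learning to rank under multinomial logit choice, a decision-maker repeatedly arranges $K$ of $J$ items in slots of unequal prominence, and each user clicks at most once. Grant and Leslie showed that, when the position biases are known, their Epoch-UCB policy has regret $O(\sqrt{(\lambda_{\max}/\lambda_{\min})JT\log(JT)})$ in $T$ rounds. We give a proof of under two pages for the same policy, with the same coefficients, and remove the factor $\lambda_{\max}/\lambda_{\min}$. The proof compares an item's clicks with its weighted no-clicks, one round at a time, and shows that they obey the same exponential inequality as the heads and tails of a fair coin. It needs no geometric variables, moment bounds or likelihood analysis. We also give short proofs of versions of three companion results: a tail bound for geometric sums, a regret lower bound, and a regret upper bound for unknown position biases.
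\end{abstract}

\section{Introduction}

A website must decide which items to show and where to put them, often with only its users' clicks to learn from. \citet{GL} studied this task for a user who looks at the whole display and makes one choice from it. Their main result is that an upper confidence bound (UCB) policy, Epoch-UCB, has $\tilde O(\sqrt{JT})$ regret when the prominence of each slot is known. Most of the proof is spent on a combinatorial study of the moments of the geometric distribution. In this paper we show that a one-round calculation can take its place.

\subsection{Problem Definition}

There are $J$ items with unknown \emph{attractiveness parameters} $\alpha_j\in(0,1]$, and $K\le J$ slots with \emph{position biases} $\lambda_k\in(0,1]$. We write $[n]=\{1,\dots,n\}$. An \emph{action} $\ba=(a_1,\dots,a_K)$ is a list of distinct items. Let $w_j(\ba)=\lambda_k$ if $a_k=j$, and let $w_j(\ba)=0$ if $j$ is not listed. The total weight of the action is $W(\ba)=\sum_j w_j(\ba)\alpha_j$.

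In round $t\in[T]$ a policy chooses $\ba_t$ on the basis of earlier rounds. The user then clicks a slot $Q_t\in[K]$, or does not click ($Q_t=0$). Given the past and $\ba_t=\ba$,
\begin{equation}\label{eq:model}
P(Q_t=0)=\frac1{1+W(\ba)},\qquad P(Q_t=k)=\frac{\lambda_k\alpha_{a_k}}{1+W(\ba)},\quad k\in[K].
\end{equation}
Each click earns a unit reward. With $W^*=\max_\ba W(\ba)$, the \emph{regret} is therefore
\begin{equation}\label{eq:regret}
\Reg(T)=\E\sum_{t=1}^T\left(\frac{W^*}{1+W^*}-\frac{W(\ba_t)}{1+W(\ba_t)}\right)
=\E\sum_{t=1}^T\frac{W^*-W(\ba_t)}{(1+W^*)(1+W(\ba_t))}.
\end{equation}
This is the multinomial logit learning to rank (MNL-LTR) problem of \citet{GL}.

\subsection{On Approaches to the Problem}

Epoch-UCB uses a device of \citet{AAGZ}: it repeats a list until some user does not click. Over such an \emph{epoch}, the number of clicks on an item is geometric. An analysis that takes the epoch as its unit of time must therefore handle unbounded variables. Their means and variances are also random, since they depend on where the policy placed the item.

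We keep the policy, but take the round as the unit of time. The estimation error, multiplied by the item's exposure, is then a martingale with steps in $[-1,1]$. It can be normalised by the two counts that define it, and the resulting confidence radius fits inside the one that Epoch-UCB already uses.

\subsection{Key Contributions}

Our main contribution is a short proof of the regret bound for Epoch-UCB, in a form that does not depend on the position biases (Theorem~\ref{thm:main}). The whole argument consists of Section~\ref{sec:known} and Appendices~\ref{app:conc} and~\ref{app:main}. The only probabilistic result it quotes is the maximal inequality for nonnegative supermartingales.

Secondly, we revisit three companion results of \citet{GL}. None is needed for the main theorem, and each differs from the original in a stated way.
\begin{itemize}
\item Their tail bound for geometric sums is proved, with a smaller coefficient, under a deterministic bound on the total variance (Proposition~\ref{prop:geom}). We show that it is false without some such restriction.
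\item Their lower bound is recovered from a simpler family of instances (Proposition~\ref{prop:lb}). As in their proof, the constant in their form of the bound depends on $K/\sum_k\lambda_k^2$.
\item Their $\tilde O(K^2\sqrt{JT})$ rate for unknown position biases is attained, with a smaller power of $K$, by a different policy (Proposition~\ref{prop:unknown}). We do not analyse their EM-based policy or the functional inequality behind it.
\end{itemize}

\subsection{Related Work}

With equal position biases, MNL-LTR is an MNL bandit. For that problem \citet{AAGZ} obtained $\tilde O(\sqrt{JT})$ regret from Chernoff bounds for independent geometric variables. Our passage from confidence bounds to regret follows their outline, as does that of \citet{GL}: use optimism, sum the widths, and apply Cauchy--Schwarz. To allow unequal biases, \citet{GL} verify a Bernstein moment condition by means of cumulants, Bell polynomials and derangements, and then apply a martingale inequality of \citet{dlP}. \citet{LSL} instead truncate the geometric responses and use linear regression.

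The idea of comparing an item with the no-click option in every round is not ours. \citet{SG} use it without position biases. They bound a pairwise winning probability, convert this to a bound on the attractiveness, and separately control the number of comparisons. The closest recent work is that of \citet{CDLZ}, who include position biases and obtain $\tilde O(\sqrt{JT})$ regret for a new policy. Its estimator is the clipped root of a score equation, and its analysis combines concentration of the score with a lower bound on the score's derivative. Our estimating equation is linear in $\alpha_j$, so no such conversion arises. These two papers, like \citet{AAGZ} and \citet{LSL}, allow item-dependent revenues, which MNL-LTR does not have. Table~\ref{tab} summarises the comparison.

Our tools are classical. Self-normalised supermartingales built from $\cosh\theta\le e^{\theta^2/2}$ appear in \citet{dlP} for conditionally symmetric increments, and \citet{BT} treat asymmetric ones. Averaging over $\theta$ is the method of mixtures \citep{RS,dlPKL}, familiar in bandit theory from \citet{APS}. Generating function bounds for independent geometric sums are given by \citet{Janson} and \citet{JLWZ}. Our lower bound uses the change of measure of \citet{ACFS} and the averaging over subsets of \citet{CW}.

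\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
 & Policy & Source of confidence bounds & Leading regret term\\
\hline
\citet{GL} & Epoch-UCB & geometric moments & $O(\sqrt{\rho JT\log(JT)})$\\
\citet{LSL} & TLR-UCB & truncated regression & $\tilde O(\sqrt{JKT})$\\
\citet{CDLZ} & P2MLE-UCB & clipped likelihood estimator & $\tilde O(\sqrt{JT})$\\
\textbf{This paper} & Epoch-UCB & comparison with a fair coin & $13\sqrt{JT\log(JT^2)}$\\
\hline
\end{tabular}
\caption{Analyses for known position biases. Here $\rho=\lambda_{\max}/\lambda_{\min}$.}
\label{tab}
\end{table}

\section{Inference}

\subsection{Inference with Known Position Biases}\label{sec:known}

Let $p_t=1/(1+W(\ba_t))$ and $\mu_{j,t}=w_j(\ba_t)\alpha_j\in[0,1]$. By \eqref{eq:model}, given the past and $\ba_t$,
\begin{equation}\label{eq:balance}
P(\text{no click in round }t)=p_t,\qquad P(\text{item $j$ is clicked in round }t)=\mu_{j,t}\,p_t .
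\end{equation}
Let $N_j(t)$ be the number of clicks on item $j$ in the first $t$ rounds, and put
\[
\Lambda_j(t)=\sum_{s=1}^t w_j(\ba_s)\,\I\{Q_s=0\},\qquad M_j(t)=\alpha_j\Lambda_j(t).
\]
A complete epoch contains exactly one no-click. At the end of an epoch, $N_j/\Lambda_j$ is therefore the estimator of $\alpha_j$ used by \citet{GL}.

Each round increases at most one of $N_j$ and $M_j$, by at most $1$. By \eqref{eq:balance}, the two have the same expected increment. Hence, under any policy,
\begin{equation}\label{eq:totals}
N_j(t)+M_j(t)\le t,\qquad \E\sum_{j}M_j(T)=\E\sum_j N_j(T)\le T.
\end{equation}

\subsection{Inference with Unknown Position Biases}\label{sec:pairs}

If the biases are unknown, $\Lambda_j$ cannot be computed. Following \citet[Appendix F]{GL}, we may instead treat each of the $JK$ pairs $e=(j,k)$ as an item, with parameter $\alpha_e=\lambda_k\alpha_j$ and known weight $w_e(\ba)=\I\{a_k=j\}$. Then $W(\ba)=\sum_e w_e(\ba)\alpha_e$, and \eqref{eq:balance} and \eqref{eq:totals} hold with $e$ in place of $j$.

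\section{Concentration Results}

\subsection{Concentration of the Click Counts}

The following is the only concentration result used in our regret bounds.

\begin{theorem}\label{thm:conc}
Fix a policy, an item $j$ and $x\ge1/2$. With probability at least $1-\sqrt{T+1}\,e^{-x}$,
\begin{equation}\label{eq:conc}
|N_j(t)-M_j(t)|\le 2\sqrt{x\min\{N_j(t),M_j(t)\}}+4x\qquad\text{for all }t\le T.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:conc}. To see the idea, suppose that $\mu_{j,t}=1$ in every round. Then $N_j$ and $M_j$ count the heads and tails of a fair coin, and $\exp\{\theta(N_j-M_j)-\theta^2(N_j+M_j)/2\}$ is a supermartingale for every real $\theta$. By convexity, it remains one when $\mu_{j,t}\le 1$.

\subsection{Concentration of Geometric Sums}

Although we do not use it, the geometric inequality of \citet[Section 3.1]{GL} also has a direct proof, which we give in Appendix~\ref{app:geom}.

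\begin{proposition}\label{prop:geom}
Suppose that, given the past, $Y_i$ is geometric on $\{0,1,\dots\}$ with mean $\mu_i\in[0,1]$, for $i\in[n]$. Let $Y=\sum_iY_i$, $M=\sum_i\mu_i$ and $V=\sum_i(\mu_i+\mu_i^2)$. For all $x,v>0$,
\begin{equation}\label{eq:geom}
P\big(Y-M\ge\sqrt{2vx}+3x,\ V\le v\big)\le e^{-x},\qquad
P\big(M-Y\ge\sqrt{2vx},\ V\le v\big)\le e^{-x}.
\end{equation}
In particular, if $V$ is not random, then with probability at least $1-2e^{-x}$ we have both
\begin{equation}\label{eq:geom2}
|Y-M|\le\sqrt{2Vx}+4x\qquad\text{and}\qquad |Y-M|\le\sqrt{8Yx}+4x.
\end{equation}
\end{proposition}

\citet{GL} state the two bounds in \eqref{eq:geom2} for random $V$ as well. Their failure probabilities are $2e^{-x}$ and $4e^{-x}$, the second being conditional on $A_n=\{M\ge8x+\sqrt{8Vx}\}$. Appendix~\ref{app:geom} shows that in this generality both failure probabilities can tend to $1$. For the same reason, Theorem~\ref{thm:conc} must contain some factor that grows with $T$.

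\section{Decision-making Algorithms}

Algorithm~\ref{alg} is Epoch-UCB \citep[Algorithm 2]{GL} in our notation. We make explicit the usual convention that an item not yet displayed has infinite index.

\begin{algorithm}[h]
\caption{Epoch-UCB for known position biases}\label{alg}
For epochs $l=1,2,\dots$, until $T$ rounds have been played:
\begin{itemize}
\item Let $c_l=\log(Jl^2/2)$. From the current counts $N_j$ and $\Lambda_j$, compute
\[
U_{j,l}=\frac{N_j}{\Lambda_j}+\sqrt{\frac{4\min(1,2N_j/\Lambda_j)\,c_l}{\Lambda_j}}+\frac{4c_l}{\Lambda_j},\qquad j\in[J],
\]
with $U_{j,l}=\infty$ if $\Lambda_j=0$.
\item Form $\ba^l$ by matching items, in decreasing order of index, to slots, in decreasing order of bias. Break ties arbitrarily.
\item Display $\ba^l$ until a round has no click.
\end{itemize}
\end{algorithm}

Let $u_{j,l}=\min(1,U_{j,l})$. Capping preserves the order of the indices, so by the rearrangement inequality
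\begin{equation}\label{eq:greedy}
\ba^l\ \text{ maximises }\ \sum_j w_j(\ba)\,u_{j,l}\ \text{ over all actions }\ba.
\end{equation}

For unknown biases, we compute the same indices for the pairs of Section~\ref{sec:pairs}, with $JK$ in place of $J$, and take \eqref{eq:greedy} as the definition of $\ba^l$. We call this policy \emph{Pair-UCB}. Apart from the cap at $1$, it is Algorithm 4 of \citet{GL}.

\section{Regret Bounds}

We now state the main result, which is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
For every MNL-LTR problem with known position biases and every $T\ge2$, Epoch-UCB satisfies
\[
\Reg(T)\le 13\sqrt{JT\log(JT^2)}+16J\log(JT^2)\log(T+1).
\]
\end{theorem}

Since $\lambda_{\max}/\lambda_{\min}\ge1$, this gives the bound $O(\sqrt{(\lambda_{\max}/\lambda_{\min})JT\log(JT)})$ of \citet[Section 5]{GL}. Their $O(\cdot)$ also suppresses a term that is polylogarithmic in $T$. That term, displayed in their Appendix C, has order $(JK/\lambda_{\min})\log(JT^2)\log T$, and ours is smaller in order by the factor $K/\lambda_{\min}$.

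The next result, proved in Appendix~\ref{app:lb}, shows that the rate is optimal up to logarithms. Write $S_K=\sum_k\lambda_k$ and $S_{K,2}=\sum_k\lambda_k^2$.

\begin{proposition}\label{prop:lb}
Let $\lambda_1\ge\dots\ge\lambda_K$ be known, with $S_K\ge1$, and let $T\ge J\ge4K$. For every policy there are attractiveness parameters in $(0,1]$ for which
\[
\Reg(T)\ge\frac{\max_m m\lambda_m}{42\,S_K}\sqrt{JT}
\ge\frac{\sqrt{JT}}{42}\max\left\{\frac1{1+\log K},\ \frac{S_{K,2}}{2S_K}\right\}.
\]
\end{proposition}

\citet{GL} state the lower bound $\Omega(\sqrt{JTS_{K,2}/S_K})$ when $S_{K,2}>1$, and their proof absorbs a constant $C>K/S_{K,2}$ into the $\Omega(\cdot)$. For such $C$ we have $S_{K,2}/S_K\ge1/C$, so Proposition~\ref{prop:lb} gives their bound with constant $1/(84\sqrt C)$. We do not claim their form of the bound with an absolute constant.

Finally, the proof of Theorem~\ref{thm:main} applies to unknown position biases, as we check in Appendix~\ref{app:unknown}.

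\begin{proposition}\label{prop:unknown}
Let $T\ge2$ and $c=\log(JKT^2)$. For every MNL-LTR problem, Pair-UCB satisfies
\[
\Reg(T)\le13\sqrt{cJKT}+\min\big\{16cJK\log(T+1),\ 8K\sqrt{cJT}\big\}.
\]
\end{proposition}

As $c\le2\log(JT^2)$, this is at most $30K\sqrt{JT\log(JT^2)}$, which is within the $O(K^2\sqrt{JT\log(JT^2)})$ bound that \citet{GL} state for their EM-based policy. The rate $\tilde O(\sqrt{JKT})$ is not new: see their Appendix F, and \citet{CDLZ}.

\section{Conclusion}

The regret bound for Epoch-UCB rests on one property of multinomial logit choice: the odds of a click on an item against a no-click do not depend on the rest of the list. Applied in each round, this property gives confidence bounds that tolerate adaptive placement and involve the position biases only through an item's total exposure. Whether $\tilde O(\sqrt{JT})$ regret is attainable with unknown biases, a question raised by \citet{CDLZ}, is not settled by our argument.

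\appendix

\section{Proof of Martingale Concentration}\label{app:conc}

We prove Theorem~\ref{thm:conc} using Ville's maximal inequality: a nonnegative supermartingale with $Z_0=1$ satisfies $P(\sup_tZ_t\ge z)\le1/z$ for all $z>0$.

Drop the index $j$ and the argument $t$ from the counts. For $\theta\in\mathbb R$, define
\[
Z_t(\theta)=\exp\Big\{\theta(N-M)-\tfrac{\theta^2}{2}(N+M)\Big\},\qquad A=e^{\theta-\theta^2/2},\qquad B=e^{-\theta-\theta^2/2}.
\]
Round $t$ multiplies $Z(\theta)$ by $A$ if the item is clicked, by $B^{\mu_t}$ if there is no click, and by $1$ otherwise. Convexity gives $B^\mu-1\le\mu(B-1)$ for $\mu\in[0,1]$, and $A+B=2e^{-\theta^2/2}\cosh\theta\le2$. By \eqref{eq:balance}, the multiplier therefore has conditional mean
\[
1+\mu_tp_t(A-1)+p_t(B^{\mu_t}-1)\le1+\mu_tp_t(A+B-2)\le1 .
\]
So $Z_t(\theta)$ is a nonnegative supermartingale started at $1$. The same is true of its average over a standard normal $\theta$, which is
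\[
Z_t=\frac1{\sqrt{1+N+M}}\exp\left\{\frac{(N-M)^2}{2(1+N+M)}\right\}.
\]
With probability at least $1-\sqrt{T+1}\,e^{-x}$, we have $Z_t\le e^x/\sqrt{T+1}$ for all $t\le T$. Since $N+M\le T$, this implies $(N-M)^2\le2x(1+N+M)$. Putting $d=|N-M|$ and $m=\min(N,M)$, we obtain $d^2\le2xd+2x+4xm$. Hence
\[
d\le2x+\sqrt{2x+4xm}\le4x+2\sqrt{xm},
\]
where the last step uses $2x\ge1$. \qed

\section{Proof of Regret Upper Bounds}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $c=\log(JT^2)\ge1$, and let $L\le T$ be the number of epochs completed by round $T$. Write $w_{j,l}=w_j(\ba^l)$ and $\Lambda_{j,l}=w_{j,1}+\dots+w_{j,l}$, so that $\Lambda_{j,L}=\Lambda_j(T)\le T$.

\paragraph{Regret by epoch.}
The factor $1/(1+W(\ba_t))$ in \eqref{eq:regret} is the conditional mean of $\I\{Q_t=0\}$, so we may replace it by this indicator. The rounds with $Q_t=0$ are the last rounds of the completed epochs. Thus
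\begin{equation}\label{eq:epochs}
\Reg(T)=\E\sum_{l=1}^L\Delta_l,\qquad \Delta_l=\frac{W^*-W(\ba^l)}{1+W^*}\le\min\{1,\ W^*-W(\ba^l)\}.
\end{equation}
Call epoch $l$ \emph{good} if $l\ge2$ and \eqref{eq:conc} holds with $x=c_l$ for every item. For $l\ge2$ we have $c_l\ge\log2>1/2$, so by Theorem~\ref{thm:conc} this condition fails with probability at most $J\sqrt{T+1}\,e^{-c_l}=2\sqrt{T+1}/l^2$. The epochs that are not good therefore contribute to \eqref{eq:epochs} at most
\begin{equation}\label{eq:bad}
1+2\sqrt{T+1}\,(\pi^2/6-1)\le3\sqrt T\le3\sqrt{cJT}.
\end{equation}

\paragraph{The indices in a good epoch.}
Fix a good epoch $l\le L$ and an item $j$. Let $N$, $\Lambda=\Lambda_{j,l-1}$ and $M=\alpha_j\Lambda$ be its counts at the start of the epoch. We claim that
\begin{equation}\label{eq:index}
u_{j,l}\ge\alpha_j\qquad\text{and}\qquad\Lambda(u_{j,l}-\alpha_j)\le5\sqrt{cM}+14c .
\end{equation}
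Both hold if $\Lambda=0$, since then $u_{j,l}=1$. Otherwise
\[
\Lambda U_{j,l}=N+2\sqrt{c_l\min(\Lambda,2N)}+4c_l .
\]
This is at least $M$ if $N\ge M$. If $N<M$, then $\min(\Lambda,2N)\ge N$ because $M\le\Lambda$, and it is at least $M$ by \eqref{eq:conc}. This proves the first claim. For the second, \eqref{eq:conc} and $c_l\le c$ give $N-M\le2\sqrt{cM}+4c$, and hence $\sqrt N\le\sqrt M+2\sqrt c$. Therefore
\[
\Lambda U_{j,l}-M\le\big(2\sqrt{cM}+4c\big)+\sqrt{8c}\,\big(\sqrt M+2\sqrt c\big)+4c\le5\sqrt{cM}+14c .
\]

Since $\Lambda_{j,l}\le\Lambda+1$ and $0\le u_{j,l}-\alpha_j\le1\le c$, it follows from \eqref{eq:index} that $(1+\Lambda_{j,l})(u_{j,l}-\alpha_j)\le5\sqrt{c\alpha_j\Lambda_{j,l}}+16c$. For an item displayed in epoch $l$, this yields
\begin{equation}\label{eq:width}
u_{j,l}-\alpha_j\le5\sqrt{\frac{c\alpha_j}{\Lambda_{j,l}}}+\frac{16c}{1+\Lambda_{j,l}} .
\end{equation}

\paragraph{Summation.}
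In a good epoch, \eqref{eq:greedy} and \eqref{eq:index} give $W^*\le\sum_jw_{j,l}u_{j,l}$, so $\Delta_l\le\sum_jw_{j,l}(u_{j,l}-\alpha_j)$. The right side of \eqref{eq:width} decreases in $\Lambda_{j,l}$, and $w_{j,l}=\Lambda_{j,l}-\Lambda_{j,l-1}$. Consequently
\[
\sum_{\text{good }l\le L}\Delta_l\le\sum_j\int_0^{\Lambda_j(T)}\left(5\sqrt{\frac{c\alpha_j}{y}}+\frac{16c}{1+y}\right)dy
\le10\sum_j\sqrt{cM_j(T)}+16cJ\log(T+1).
\]
By Cauchy--Schwarz and \eqref{eq:totals}, $\E\sum_j\sqrt{M_j(T)}\le\sqrt{JT}$. Taking expectations and adding \eqref{eq:bad} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:unknown}}\label{app:unknown}

Appendices~\ref{app:conc} and~\ref{app:main} use the items only through \eqref{eq:balance}, \eqref{eq:totals}, \eqref{eq:greedy}, the formula for the index, and the identity $W=\sum_jw_j\alpha_j$ with $w_j,\alpha_j\in[0,1]$. All of these hold for the $JK$ pairs under Pair-UCB. This gives the bound with the first term of the minimum.

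For the second term, note that the left side of \eqref{eq:width} is at most $1$. We may therefore replace $16c/(1+y)$ in the integral by $\min\{1,16c/(1+y)\}\le4\sqrt{c/y}$. Each no-click adds $K$ to $\sum_e\Lambda_e$, so this part of the integral contributes at most
\[
8\sum_e\sqrt{c\Lambda_e(T)}\le8\sqrt{c\cdot JK\cdot KT}=8K\sqrt{cJT},
\]
as required. \qed

\section{Proof of Regret Lower Bound}\label{app:lb}

We prove Proposition~\ref{prop:lb} using the chain rule for relative entropy and Pinsker's inequality, $|P(E)-P'(E)|\le\sqrt{\KL(P\|P')/2}$ for every event $E$.

Fix $m\in[K]$ and let $\epsilon=\sqrt{J/(3T)}\le1$. For $G\subseteq[J]$, let $P_G$ be the law of the actions and clicks when
\[
\alpha_j=\frac{1+\epsilon\,\I\{j\in G\}}{2S_K},\qquad j\in[J].
\]
Every action has $W(\ba)\le1$. If $|G|=m$ and $\ba$ omits $i$ items of $G$, then the other items of $G$ occupy slots of total bias at most $\lambda_1+\dots+\lambda_{m-i}$. Hence $W^*-W(\ba)\ge i\epsilon\lambda_m/(2S_K)$, and by \eqref{eq:regret} the regret under $P_G$ is at least
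\begin{equation}\label{eq:lb}
\frac{\epsilon\lambda_m}{8S_K}\sum_{t=1}^T\sum_{j\in G}P_G(j\notin\ba_t).
\end{equation}

Now fix $H\subseteq[J]$ with $|H|=m-1$, and let $j\notin H$. Suppose that, in a given round, item $j$ has conditional click probability $q_j$ under $P_H$. The likelihood ratio of $P_{H\cup\{j\}}$ to $P_H$ for that round is $(1+\epsilon)^{\I\{j\text{ clicked}\}}/(1+\epsilon q_j)$. The conditional relative entropy is thus
\[
\log(1+\epsilon q_j)-q_j\log(1+\epsilon)\le\epsilon q_j-q_j(\epsilon-\epsilon^2/2)=q_j\epsilon^2/2 .
\]
Since $\sum_jq_j\le1$, the chain rule gives $\sum_{j\notin H}\KL(P_H\|P_{H\cup\{j\}})\le T\epsilon^2/2$. There are $n=J-m+1\ge3J/4$ items outside $H$, and at most $K\le J/4$ of them appear in $\ba_t$. By Pinsker's and Jensen's inequalities,
\[
\frac1n\sum_{j\notin H}P_{H\cup\{j\}}(j\in\ba_t)\le\frac Kn+\sqrt{\frac{T\epsilon^2}{4n}}\le\frac13+\frac13 .
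\]
If $H$ and then $j\notin H$ are chosen uniformly, then $G=H\cup\{j\}$ is a uniform $m$-set and $j$ is a uniform element of it. The average of \eqref{eq:lb} over $G$ is therefore at least
\[
\frac{\epsilon\lambda_m}{8S_K}\cdot\frac{mT}{3}=\frac{m\lambda_m}{24\sqrt3\,S_K}\sqrt{JT}\ge\frac{m\lambda_m}{42\,S_K}\sqrt{JT}.
\]
Choosing the best $m$ and then the worst $G$ proves the first inequality.

For the second, let $h=\max_mm\lambda_m$, so that $\lambda_k\le\min(1,h/k)$. Then $S_K\le h(1+\log K)$ and $S_{K,2}\le\int_0^\infty\min(1,h/y)^2\,dy=2h$. \qed

\section{Proof of Geometric Concentration}\label{app:geom}

\subsection{Proof of Proposition~\ref{prop:geom}}

A geometric variable with mean $\mu\le1$ has variance $\sigma^2=\mu+\mu^2$. For $\theta<1/3$, its centred log moment generating function is $\psi(\theta)=-\theta\mu-\log(1+\mu-\mu e^\theta)$. We have $\psi(0)=\psi'(0)=0$ and
\[
\psi''(\theta)=\frac{\sigma^2}{e^{-\theta}(1+\mu-\mu e^\theta)^2}.
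\]
For $\theta\le0$ the denominator is at least $1$. For $0\le\theta<1/3$ it is at least $e^{-\theta}(2-e^\theta)^2=4e^{-\theta}-4+e^\theta\ge1-3\theta$. Taylor's theorem then gives
\[
\psi(\theta)\le\sigma^2g(\theta),\qquad g(\theta)=\frac{\theta^2}{2(1-3\max(\theta,0))}.
\]
Conditioning on one variable at a time, we get $\E\exp\{\theta(Y-M)-g(\theta)V\}\le1$. By Markov's inequality,
\[
P\big(\theta(Y-M)\ge g(\theta)v+x,\ V\le v\big)\le e^{-x}.
\]
The choices $\theta=(3+\sqrt{v/(2x)})^{-1}$ and $\theta=-\sqrt{2x/v}$ give the two parts of \eqref{eq:geom}.

Now suppose that $V$ is not random. The case $V=0$ is trivial, so take $v=V>0$. With probability at least $1-2e^{-x}$,
\[
-\sqrt{2Vx}\le Y-M\le\sqrt{2Vx}+3x,
\]
which gives the first bound in \eqref{eq:geom2}. Since $V\le2M$, it also gives the second when $Y\ge M$. If $d=M-Y>0$, then $d^2\le4xM=4x(Y+d)$, so $d\le4x+2\sqrt{xY}$. \qed

\subsection{A Counterexample with Random Variance}

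Fix $x>\log4$, and choose $n_0\ge1$ such that $n\ge8x+4\sqrt{nx}$ for all $n\ge n_0$. Let $R_n$ be the partial sums of independent geometric variables of mean $1$. Let $\tau$ be the first $n\ge n_0$ with
\[
R_n-n>\sqrt{8xR_n}+4x .
\]
Almost surely, $R_n/n\to1$ by the strong law of large numbers, and $\limsup_n(R_n-n)/\sqrt n=\infty$ by the law of the iterated logarithm. Hence $\tau$ is almost surely finite.

Let $Y_i$ be these variables for $i\le\tau$, and let $\mu_i=0$ and $Y_i=0$ for $i>\tau$. Each $\mu_i$ is then a function of $Y_1,\dots,Y_{i-1}$. For $n\ge n_0$ we have $M=\min(n,\tau)\ge n_0$ and $V=2M$, so the event $A_n$ is certain. On $\{\tau\le n\}$,
\[
Y-M>\sqrt{8Yx}+4x\ge\sqrt{2Vx}+4x .
\]
Both bounds in \eqref{eq:geom2} therefore fail with probability tending to $1$ as $n\to\infty$, whereas $4e^{-x}<1$.

\end{document}
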